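# Strongly stable C-stationary points for MPCC: a short proof of the algebraic characterization

Claude

*Autonomous unpublished manuscript*

**Abstract** Hernández Escobar and Rückmann characterized the strong stability of a C-stationary point of a mathematical program with complementarity constraints (MPCC) under three assumptions: a constraint qualification of Mangasarian–Fromovitz type holds, no basic Lagrange vector vanishes on both members of a biactive pair, and the linear independence constraint qualification fails. We give a short, self-contained proof of their characterization under the same assumptions. One degree computation shows that local uniqueness of the perturbed C-stationary point implies both its existence and the convexity of the set of Lagrange vectors. The other necessary conditions come from two explicit perturbations, each having two C-stationary points. No earlier result on strong stability is used.

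**Keywords** MPCC · Strong stability · C-stationary point · Basic Lagrange vector · Brouwer degree

**Mathematics Subject Classification** 90C33 · 90C31 · 49K40

## 1 Introduction

Let $f,r_m,s_m\in\mathcal C^2(\mathbb R^n,\mathbb R)$ for $m=1,\dots,l$. These functions define the mathematical program with complementarity constraints

$$
P:\qquad \min f(x)\quad\text{s.t.}\quad \min\{r_m(x),s_m(x)\}=0,\quad m=1,\dots,l. \tag{1.1}
$$

Its C-stationary points govern the topology of its lower level sets [6]. Such a point is *strongly stable* if every problem that is $\mathcal C^2$-close to $P$ has exactly one C-stationary point nearby, and this point converges to the original one as the perturbation vanishes.

The notion is due to Kojima [9], who characterized it for standard nonlinear programs; see also Klatte and Kummer [8]. Scheel and Scholtes [11] began its study for MPCC. Jongen, Shikhman and Steffensen [7] settled the case in which the linear independence constraint qualification (MPCC-LICQ) holds. After the preparatory papers [3,4], Hernández Escobar and Rückmann [5, Theorems 6.1–6.3] treated the case in which it fails. They assume the constraint qualification C-MFCQ, and that no basic Lagrange vector vanishes on both members of a biactive pair. A later framework for generalized equations is given in [2], whose text we have not compared with the arguments below. We know of no second proof of the theorems of [5].

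The aim of this paper is to prove these three theorems, under the same assumptions, by a simpler route. The proof in [5] first analyzes active gradients that satisfy a single linear relation. It then runs two inductions on the number of biactive pairs, in eight and five steps. It also relies on Kojima's characterizations, on results of [3,4,7], and on a nonsmooth implicit function theorem. We use none of this. Our proof rests on three observations.

- Local uniqueness alone gives each polytope of Lagrange vectors the degree $\pm1$. This yields existence, and it shows that there is only one such polytope.
- The first order condition of [5] is necessary for any two Lagrange vectors, with no rank hypothesis. An affine perturbation shows this, and the condition then transports signs along the edges of the polytope.
- The second order condition of [5] follows from a quadratic perturbation and an eigenvector argument.

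Several ingredients are borrowed. The mapping in Sect. 4 and the use of its degree go back to Kojima [9]; both appear in the proof of [5, Theorem 6.3]. From [5] we also take the decomposition into polytopes, the device of raising constraints with zero multiplier, the walk along edges, and the limit argument for Theorem 6.3. Lemma 5.1 extends one direction of [5, Lemma 6.2]. Lemma 5.2 is an analogue of the injectivity conditions for Kojima's mapping, cf. [8]. The eigenvector argument is the classical link between sign reversal and definiteness, cf. [1]. The Taylor estimate in Theorem 6.2 is the usual one for second order sufficient conditions.

Section 2 fixes the notation and states the three textbook facts we need. Section 3 treats basic Lagrange vectors. Section 4 reduces strong stability to local uniqueness. Section 5 derives the necessary conditions, Sect. 6 proves the main results, and Sect. 7 closes with some remarks.

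## 2 Preliminary notations and results

Gradients are row vectors, $t^+=\max\{t,0\}$, and $B(\bar x,\delta)$ is the closed Euclidean ball. We write $A|_T\succ0$ if $v^TAv>0$ for all nonzero $v$ in the subspace $T$.

We list the functions $r_1,\dots,r_l,s_1,\dots,s_l$ as $c_1,\dots,c_{2l}$ and write $k'$ for the partner of the index $k$. The constraints of $P=(f,c)$ then read $\min\{c_k,c_{k'}\}=0$.

**Definition 2.1** A feasible point $x$ of $P$ is *C-stationary* if there is a *Lagrange vector* $\lambda$ with

$$
Df(x)=\sum_k\lambda_kDc_k(x),\qquad \lambda_kc_k(x)=0,\qquad\lambda_k\lambda_{k'}\ge0\quad\text{for all }k.
$$

Fix a problem $\bar P=(\bar f,\bar c)$ and a C-stationary point $\bar x$ of it. Let $\|P-\bar P\|_\delta$ be the largest absolute value taken on $B(\bar x,\delta)$ by the functions $f-\bar f$, $c_k-\bar c_k$ and their partial derivatives of first and second order.

**Definition 2.2** The point $\bar x$ is *strongly stable* if there is $\bar\delta>0$ with the following property. For every $\delta\in(0,\bar\delta]$ there is $\varepsilon>0$ such that each $P$ with $\|P-\bar P\|_{\bar\delta}\le\varepsilon$ has exactly one C-stationary point in $B(\bar x,\bar\delta)$, and this point lies in $B(\bar x,\delta)$.

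Strong stability clearly implies the following local uniqueness property.

**(U)** There are $\bar\delta,\bar\varepsilon>0$ such that each $P$ with $\|P-\bar P\|_{\bar\delta}\le\bar\varepsilon$ has at most one C-stationary point in $B(\bar x,\bar\delta)$.

Note that (U) passes from $\bar P$ to every problem within distance $\bar\varepsilon/2$ of it. Put

$$
K=\{k:\bar c_k(\bar x)=0\},\qquad K_2=\{k\in K:k'\in K\},\qquad K_1=K\setminus K_2,\qquad a_k=D\bar c_k(\bar x).
$$

The sets $\{k,k'\}\subset K_2$ are the *biactive pairs*. For $(x,P)$ near $(\bar x,\bar P)$, the constraints with $k\notin K$ are positive and have zero multipliers. We therefore regard Lagrange vectors as elements of $\mathbb R^K$, and sums run over $K$ unless stated otherwise. Such a point $x$ is feasible if and only if all $c_k(x)$, $k\in K$, are nonnegative and they vanish on $K_1$ and on at least one member of each biactive pair.

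*MPCC-LICQ* means that the vectors $a_k$, $k\in K$, are linearly independent. *C-MFCQ* means that linear independence holds for the vectors $a_k$, $k\in K_1$, together with any choice of one convex combination of $a_k,a_{k'}$ for each biactive pair. Equivalently,

$$
\sum\alpha_ka_k=0\ \text{ and }\ \alpha_k\alpha_{k'}\ge0\ \ (k\in K_2)\qquad\Longrightarrow\qquad\alpha=0. \tag{2.1}
$$

We use the following standard facts.

**(F1)** [12] For finitely many row vectors $b_i$, there are numbers $p_i>0$ with $\sum_i p_ib_i=0$ if and only if every $v$ with $b_iv\ge0$ for all $i$ satisfies $b_iv=0$ for all $i$.

**(F2)** [13] A bounded polyhedron is the convex hull of its vertices, and any two vertices are joined by a path of edges.

**(F3)** [10, Chapter 6] Let $\Omega\subset\mathbb R^N$ be open and bounded, and let $F:\operatorname{cl}\Omega\to\mathbb R^N$ be continuous with no zero on the boundary. The degree $\deg(F,\Omega,0)$ is unchanged by sufficiently small uniform perturbations of $F$. If it is nonzero, then $F$ has a zero. It equals $\pm1$ if $F$ has exactly one zero and is $\mathcal C^1$ near it with nonsingular Jacobian.

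## 3 Basic Lagrange vectors

Let $\Lambda$ be the set of Lagrange vectors of $\bar P$ at $\bar x$. For $\lambda\in\Lambda$ put

$$
Z(\lambda)=\{k\in K_2:\lambda_k=0\},\qquad J(\lambda)=K\setminus Z(\lambda),
$$

$$
T(\lambda)=\{v\in\mathbb R^n:a_kv=0,\ k\in J(\lambda)\},\qquad H(\lambda)=D^2\bar f(\bar x)-\sum\lambda_kD^2\bar c_k(\bar x).
$$

**Definition 3.1** [5] A vector $\lambda\in\Lambda$ is *basic* if no other $\mu\in\Lambda$ satisfies $J(\mu)\subset J(\lambda)$. We denote the set of basic Lagrange vectors by $\Lambda^0$ and put $\hat Z=\bigcup_{\lambda\in\Lambda^0}Z(\lambda)$.

From now on we make the standing assumptions of [5, Sects. 5 and 6].

- **A1** C-MFCQ holds at $\bar x$.
- **A2** For $\lambda\in\Lambda^0$, the set $Z(\lambda)$ contains no biactive pair.
- **A3** MPCC-LICQ fails at $\bar x$.

A *sign pattern* is a vector $\omega\in\{-1,1\}^{K_2}$ with $\omega_k=\omega_{k'}$ for all $k\in K_2$. The set $\Lambda$ is the union of the polyhedra

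$$
\Lambda_\omega=\Big\{\lambda\in\mathbb R^K:\ \sum\lambda_ka_k=D\bar f(\bar x),\ \ \omega_k\lambda_k\ge0\ (k\in K_2)\Big\}.
$$

**Lemma 3.1**

(a) *Let $\|P^\nu-\bar P\|_{1/\nu}\le1/\nu$, and let $\lambda^\nu$ be a Lagrange vector of $P^\nu$ at a point of $B(\bar x,1/\nu)$, $\nu\in\mathbb N$. Then $(\lambda^\nu)$ is bounded and its cluster points lie in $\Lambda$. In particular, each $\Lambda_\omega$ is compact.*

(b) *A vector $\lambda\in\Lambda_\omega$ is basic if and only if the $a_k$, $k\in J(\lambda)$, are linearly independent, and if and only if it is a vertex of $\Lambda_\omega$. In this case $Z(\lambda)\neq\emptyset$.*

(c) *Each $\lambda\in\Lambda$ is a convex combination of vectors $\kappa\in\Lambda^0$ with $J(\kappa)\subset J(\lambda)$. Hence $Z(\lambda)\subset\hat Z$, and $Z(\lambda)$ contains no biactive pair.*

(d) *The sets $\Lambda_\omega$ are pairwise disjoint. If $\Lambda$ is convex, it equals one of them.*

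*Proof* (a) If the sequence were unbounded, a cluster point of $\lambda^\nu/\|\lambda^\nu\|$ along a divergent subsequence would violate (2.1). The rest follows by continuity.

(b) If the vectors are independent, then $\lambda$ is the only element of $\Lambda$ that vanishes on $Z(\lambda)$. So it is basic and a vertex, and $Z(\lambda)\ne\emptyset$ by A3. Otherwise take $\alpha\neq0$ vanishing on $Z(\lambda)$ with $\sum\alpha_ka_k=0$. Then $\lambda\pm t\alpha\in\Lambda_\omega$ for small $t$, so $\lambda$ is neither basic nor a vertex.

(c) Write $\lambda\in\Lambda_\omega$ as a convex combination of vertices of $\Lambda_\omega$ with positive weights. These vertices obey the same sign constraints, so they vanish on $Z(\lambda)$. Now use A2.

(d) By (c), $\lambda\in\Lambda_\omega$ implies $\omega_k(\lambda_k+\lambda_{k'})>0$ for $k\in K_2$, which determines $\omega$. A convex set is connected, so it cannot be split into finitely many, at least two, disjoint nonempty compact sets. □

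The characterization involves the following two conditions from [5]. The name of the second is ours.

**Definition 3.2** A vector $\lambda\in\Lambda^0$ fulfills *Condition $C^*$* if

$$
\lambda_{k'}H(\lambda)|_{T(\lambda)}\succ0\quad\text{for all }k\in Z(\lambda).
$$

Two vectors $\lambda^1,\lambda^2\in\Lambda$, with $Z^i=Z(\lambda^i)$, fulfill *Condition S* if there is $\alpha\in\mathbb R^K$ with $\sum\alpha_ka_k=0$ and

$$
\alpha_k>0\ \text{ on }Z^1\setminus Z^2,\qquad\alpha_k=0\ \text{ on }Z^1\cap Z^2,\qquad\alpha_k<0\ \text{ on }Z^2\setminus Z^1.
$$

**Lemma 3.2** *The vectors $\lambda^1,\lambda^2\in\Lambda$ fulfill Condition S if and only if every $v$ with*

$$
a_kv\ge0\quad(k\in J(\lambda^1)),\qquad a_kv\le0\quad(k\in J(\lambda^2)) \tag{3.1}
$$

*lies in $T(\lambda^1)\cap T(\lambda^2)$.*

*Proof* The sign requirements on $\alpha$ say exactly that $\alpha=p^2-p^1$, where $p^i$ is positive on $J(\lambda^i)$ and zero elsewhere. Apply (F1) to the family consisting of $a_k$, $k\in J(\lambda^1)$, and $-a_k$, $k\in J(\lambda^2)$. □

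## 4 Local uniqueness implies strong stability

**Theorem 4.1** *If (U) holds, then $\bar x$ is strongly stable and $\Lambda=\Lambda_\omega$ for some sign pattern $\omega$.*

*Proof* Take $\bar\delta$ from (U), and measure closeness of problems by $\|\cdot\|_{\bar\delta}$. Fix $\omega$ with $\Lambda_\omega\ne\emptyset$. Fix any $\delta\in(0,\bar\delta]$ so small that $\bar c_k>0$ on $B(\bar x,\delta)$ for $k\notin K$. For $y\in\mathbb R^K$ put

$$
\lambda_k(y)=y_k,\quad z_k(y)=0\quad(k\in K_1),\qquad \lambda_k(y)=\omega_ky_k^+,\quad z_k(y)=(-y_k)^+\quad(k\in K_2),
$$

and define

$$
F_P(x,y)=\Big(Df(x)-\sum\lambda_k(y)Dc_k(x),\ \ \big(c_k(x)-z_k(y)\big)_{k\in K}\Big).
$$

The set $Y=\{y:F_{\bar P}(\bar x,y)=0\}$ is a copy of $\Lambda_\omega$ with some coordinates reflected. By Lemma 3.1 it is compact, and $\max\{y_k,y_{k'}\}>0$ on $Y$ for all $k\in K_2$. Choose a bounded open set $\Theta\supset Y$ on whose closure these inequalities persist, and let $\Omega=\operatorname{int}B(\bar x,\delta)\times\Theta$.

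Let $P$ be close to $\bar P$ and let $(x,y)\in\operatorname{cl}\Omega$ be a zero of $F_P$. Then $x$ is C-stationary for $P$ with Lagrange vector $\lambda(y)$, because one of $z_k(y),z_{k'}(y)$ vanishes for each biactive pair. By (U), the zeros of $F_{\bar P}$ in $\operatorname{cl}\Omega$ therefore lie in $\{\bar x\}\times Y\subset\Omega$. So $d=\deg(F_P,\Omega,0)$ is defined and is the same for all $P$ close to $\bar P$.

For $\kappa\in\Lambda^0$ and small $t>0$, let $P^{\kappa,t}$ arise from $\bar P$ by adding $\frac t2\|x-\bar x\|^2$ to $\bar f$ and $t$ to each $\bar c_k$, $k\in Z(\kappa)$. By A2, $\bar x$ remains feasible. Its active set is $J(\kappa)$, so $\kappa$ is its only Lagrange vector. By (U), every zero $(x,y)\in\Omega$ of $F_{P^{\kappa,t}}$ satisfies

$$
x=\bar x,\qquad\lambda(y)=\kappa,\qquad y_k=-t\quad(k\in Z(\kappa)). \tag{4.1}
$$

First let $\kappa$ be a vertex of $\Lambda_\omega$. Then (4.1) has exactly one solution. It is a zero of $F_{P^{\kappa,t}}$, and it lies in $\Omega$ for small $t$ because it tends to a point of $\{\bar x\}\times Y$. No $y_k$ with $k\in K_2$ vanishes there, so the mapping is $\mathcal C^1$ nearby. A vector $(v,\eta)$ in the kernel of its Jacobian satisfies

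$$
v\in T(\kappa),\qquad v^T\big(H(\kappa)+tI\big)=\sum_{k\in J(\kappa)}\pm\eta_ka_k,\qquad\eta_k=-a_kv\quad(k\in Z(\kappa)).
$$

For all but finitely many $t$, the form $H(\kappa)+tI$ is nondegenerate on $T(\kappa)$. Then $v=0$, and $\eta=0$ by Lemma 3.1(b). Hence $d=\pm1$.

Consequently $F_P$ has a zero in $\Omega$ for every $P$ close to $\bar P$. Since $\delta$ can be arbitrarily small, this and (U) give strong stability.

Now let $\kappa\in\Lambda^0$ be arbitrary. The mapping $F_{P^{\kappa,t}}$ has a zero in $\Omega$, so (4.1) gives $\kappa=\lambda(y)$ and hence $\kappa\in\Lambda_\omega$. By Lemma 3.1(c), $\Lambda=\Lambda_\omega$. □

## 5 Necessary conditions for strong stability

Both perturbations in this section start from the same constraints. Given a unit vector $v$ and a small $t>0$, put $x^1=\bar x$, $x^2=\bar x+tv$ and

$$
c_k^t(x)=\bar c_k(x)+t(-a_kv)^+-\frac{\bar c_k(x^2)-t\,a_kv}{t}\;v^T(x-\bar x),\qquad k\in K.
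$$

The function $c_k^t-\bar c_k$ is affine with coefficients $O(t)$, and

$$
c_k^t(x^1)=t(-a_kv)^+,\qquad c_k^t(x^2)=t(a_kv)^+. \tag{5.1}
$$

For vectors $\lambda^1,\lambda^2\in\mathbb R^K$, define the residuals

$$
R^i=D\bar f(x^i)-\sum\lambda_k^iDc_k^t(x^i),\qquad i=1,2.
$$

We shall remove both residuals by a further small perturbation, contradicting (U).

**Lemma 5.1** *If (U) holds, then any two vectors $\lambda^1,\lambda^2\in\Lambda$ fulfill Condition S.*

*Proof* Suppose not. By Lemma 3.2 there is a unit vector $v$ with (3.1) and $a_jv\ne0$ for some $j\in J(\lambda^1)\cup J(\lambda^2)$. After possibly exchanging $\lambda^1,\lambda^2$ and replacing $v$ by $-v$, we have $j\in J(\lambda^1)$ and $a_jv>0$. Then $j\notin J(\lambda^2)$, so $\lambda^2_j=0\ne\lambda_j^1$.

By (3.1) and (5.1), the values $c_k^t(x^i)$ are nonnegative and vanish for $k\in J(\lambda^i)$. Moreover, $R^1,R^2=O(t)$. Replace $\bar f$ and $c_j^t$ by

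$$
\bar f(x)-R^2(x-\bar x)\qquad\text{and}\qquad c_j^t(x)+\frac{1}{\lambda_j^1}(R^1-R^2)(x-\bar x).
$$

Both residuals become zero. The new $j$th constraint still vanishes at $x^1$, and at $x^2$ it equals $t\,a_jv+O(t^2)>0$. Both points are feasible by Lemma 3.1(c). So $x^1\neq x^2$ are C-stationary for a problem that tends to $\bar P$ as $t\to0$. This contradicts (U). □

The next lemma will also be applied to perturbations of $\bar P$, so we note that its proof does not use A1–A3.

**Lemma 5.2** *Let (U) hold, and let $\lambda\in\Lambda_\omega$ be such that $Z(\lambda)$ contains no biactive pair. If $v\in T(\lambda)$ and $\mu\in\mathbb R^K$ satisfy*

$$
v^TH(\lambda)=\sum\mu_ka_k,\qquad\omega_k\mu_k\,a_kv\le0\quad(k\in Z(\lambda)), \tag{5.2}
$$

*then $v=0$.*

*Proof* Suppose $v\neq 0$ and scale $(v,\mu)$ so that $\|v\|=1$. Put

$$
\lambda^1_k=\lambda_k\quad(k\in J(\lambda)),\qquad\lambda_k^1=t\,\omega_k(-\omega_k\mu_k)^+\quad(k\in Z(\lambda)),\qquad\lambda^2=\lambda^1+t\mu.
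$$

Then $\lambda^2_k=t\,\omega_k(\omega_k\mu_k)^+$ on $Z(\lambda)$. For small $t$ we thus have $\omega_k\lambda_k^i\ge0$ on $K_2$. By (5.1), the values $c_k^t(x^i)$ are nonnegative and vanish on $J(\lambda)$, so both points are feasible. The inequalities in (5.2) give $\lambda_k^ic_k^t(x^i)=0$ on $Z(\lambda)$ as well.

Since $\lambda^i=\lambda+O(t)$ and $c_k^t-\bar c_k$ is affine with coefficients $O(t)$, we have $R^1=O(t)$ and

$$
\begin{aligned}
R^2-R^1&=D\bar f(x^2)-D\bar f(x^1)-\sum\lambda_k^1\big[D\bar c_k(x^2)-D\bar c_k(x^1)\big]-t\sum\mu_kDc_k^t(x^2)\\
&=t\Big(v^TH(\lambda)-\sum\mu_ka_k\Big)+o(t)=o(t).
\end{aligned}
$$

Hence the row vector $q=(R^2-R^1)/t$ tends to zero. With $h=x-\bar x$, add to $\bar f$ the polynomial

$$
-R^1h-(qh)(v^Th)+\tfrac12(qv)(v^Th)^2.
$$

Its coefficients tend to zero, and its gradient is $-R^1$ at $x^1$ and $-R^2$ at $x^2$. Both points become C-stationary, which contradicts (U). □

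**Theorem 5.1** *If (U) holds, then every $\lambda\in\Lambda^0$ fulfills Condition $C^*$.*

*Proof* Let $\lambda\in\Lambda_\omega$ and write $Z=Z(\lambda)$, $T=T(\lambda)$. By A2, $\omega_k=\operatorname{sgn}\lambda_{k'}$ for $k\in Z$. We may assume $T\ne\{0\}$.

Let $H_T:T\to T$ be the symmetric operator of the form $H(\lambda)$ on $T$. For $k\in Z$, let $u_k$ be the orthogonal projection of $a_k^T$ onto $T$. Since $T^\perp$ is spanned by the $a_k^T$, $k\in J(\lambda)$, Lemma 5.2 says that, for $v\in T$ and $\mu\in\mathbb R^Z$,

$$
H_Tv=\sum_{k\in Z}\mu_ku_k\ \text{ and }\ \omega_k\mu_k\,u_k^Tv\le0\ \ (k\in Z)\qquad\Longrightarrow\qquad v=0. \tag{5.3}
$$

Taking $\mu=0$ shows that $H_T$ has an inverse $G$. For $\gamma=\pm1$ let $Z_\gamma=\{k\in Z:\omega_k=\gamma\}$ and $U_\gamma=\operatorname{span}\{u_k:k\in Z_\gamma\}$. We claim that

$$
\gamma G|_{U_\gamma}\succ0. \tag{5.4}
$$

Consider the symmetric matrix $M=(\gamma\,u_j^TGu_k)_{j,k\in Z_\gamma}$. Let $\mu$ be an eigenvector with eigenvalue $\theta\le0$, extended by zero to $Z$. Then $v=G\sum_{k\in Z}\mu_ku_k$ satisfies $\omega_j\mu_j\,u_j^Tv=\theta\mu_j^2\le0$ for all $j\in Z$. By (5.3), $\sum_{k\in Z}\mu_ku_k=0$, and so $\theta=0$. Thus $M$ is positive semidefinite, and every $\mu$ in its kernel satisfies $\sum_{k\in Z_\gamma}\mu_ku_k=0$. This is (5.4).

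The claim survives if one vector $u_j$ is replaced by $u_j+tw$, where $w\in T$ and $t$ is small. Indeed, this is the effect of adding $t\,w^T(x-\bar x)$ to $\bar c_j$. The perturbed problem still satisfies (U), and since $\lambda_j=0$, it has the same $\lambda$, $T$ and $G$.

By A3 there is $\alpha\ne0$ with $\sum\alpha_ka_k=0$. By Lemma 3.1(b), $\alpha_j\ne0$ for some $j\in Z$. Put $\gamma=\omega_j$. Projection onto $T$ gives $\sum_{k\in Z}\alpha_ku_k=0$. By (5.4) we have $U_1\cap U_{-1}=\{0\}$, and therefore

$$
\sum_{k\in Z_\gamma}\alpha_ku_k=0.
$$

For any $w\in T$, replacing $u_j$ by $u_j+tw$ turns this sum into $t\alpha_jw$, so $w$ belongs to the new space $U_\gamma$. Hence $\gamma G$ is positive definite on all of $T$, and so is $\gamma H_T$.

Finally, if there were an index $k\in Z_{-\gamma}$, we could arrange $u_k\ne0$ in the same way. Then (5.4) would give $\gamma\,u_k^TGu_k<0$, which is impossible. So $\omega_k=\gamma$ for all $k\in Z$, and Condition $C^*$ holds. □

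## 6 Main results

Call $\lambda\in\Lambda^0$ *one-signed* if the numbers $\lambda_{k'}$, $k\in Z(\lambda)$, all have the same sign. For $\gamma=\pm1$ put

$$
\hat\Lambda_\gamma=\Big\{\lambda\in\mathbb R^K:\ \sum\lambda_ka_k=D\bar f(\bar x),\ \ \gamma\lambda_k\ge0\ (k\in\hat Z)\Big\}.
$$

As in [5], we write $\Lambda=\hat\Lambda$ if $\Lambda=\hat\Lambda_\gamma$ for every sign $\gamma=\operatorname{sgn}\lambda_{k'}$ with $\lambda\in\Lambda^0$ and $k\in Z(\lambda)$.

The three theorems below are Theorems 6.1–6.3 of [5]. The notation corresponds as follows.

| Here | In [5] |
|---|---|
| $\lambda$ | $(\rho,\sigma)$ |
| $\Lambda,\ \Lambda^0,\ \Lambda_\omega,\ \hat\Lambda$ | $\mathcal L(\bar P,\bar x),\ \mathcal L^0(\bar P,\bar x),\ \mathcal L(\bar P,\bar x,I),\ \hat{\mathcal L}(\bar P,\bar x)$ |
| $Z(\lambda)$ and $\hat Z$ | the disjoint unions of $I^\rho,I^\sigma$ and of $\mathbf I^\rho,\mathbf I^\sigma$ |
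| $\lambda$ is one-signed | condition (1) of Theorem 6.1 |
| $\lvert J(\lambda)\rvert=n$ for all $\lambda\in\Lambda^0$ | condition (2) of Theorem 6.1 |
| Condition S | (5.4), (5.5), (6.14), (6.15) |

**Theorem 6.1** *Assume A1–A3. If $\bar x$ is strongly stable, then some $\lambda\in\Lambda^0$ is one-signed, or $|J(\lambda)|=n$ for all $\lambda\in\Lambda^0$.*

*Proof* Let $\lambda\in\Lambda^0$ with $|J(\lambda)|\ne n$. Then $T(\lambda)\ne\{0\}$ by Lemma 3.1(b). Condition $C^*$ holds by Theorem 5.1, and it forces $\lambda$ to be one-signed. □

Both sufficiency proofs begin with the following observation. Suppose that (U) fails. Then there are problems $P^\nu$ with $\|P^\nu-\bar P\|_{1/\nu}\le1/\nu$ that have distinct C-stationary points $x^{1,\nu},x^{2,\nu}\in B(\bar x,1/\nu)$, with Lagrange vectors $\lambda^{1,\nu},\lambda^{2,\nu}$. Put $h^\nu=x^{2,\nu}-x^{1,\nu}$. By Lemma 3.1(a), along a subsequence,

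$$
\lambda^{i,\nu}\to\lambda^i\in\Lambda,\qquad\frac{h^\nu}{\|h^\nu\|}\to v\neq0,\qquad\frac{c_k^\nu(x^{2,\nu})-c_k^\nu(x^{1,\nu})}{\|h^\nu\|}\to a_kv. \tag{6.1}
$$

For large $\nu$, feasibility and complementarity give

$$
c_k^\nu(x^{i,\nu})\ge0\quad(k\in K),\qquad c_k^\nu(x^{i,\nu})=0\quad(k\in J(\lambda^i)). \tag{6.2}
$$

In particular, $v$ satisfies (3.1).

**Theorem 6.2** *Assume A1–A3, and let some $\lambda^0\in\Lambda^0$ be one-signed. Then the following are equivalent:*

(i) *$\bar x$ is strongly stable.*

(ii) *$\Lambda=\hat\Lambda$, and every $\lambda\in\Lambda^0$ fulfills Condition $C^*$.*

*Proof* Let $\gamma$ be the common sign of the numbers $\lambda^0_{k'}$, $k\in Z(\lambda^0)$.

(i) ⇒ (ii). Condition $C^*$ holds by Theorem 5.1, and $\Lambda=\Lambda_\omega$ by Theorem 4.1. We have $\omega_k=\gamma$ on $Z(\lambda^0)$, and we show that this property passes along edges.

Let $\lambda^1,\lambda^2$ be adjacent vertices, $Z^i=Z(\lambda^i)$, and $\omega_k=\gamma$ on $Z^1$. Lemma 5.1 provides $\alpha$ as in Condition S. The midpoint $\mu$ of the edge has $Z(\mu)=Z^1\cap Z^2$, and $\alpha$ vanishes on this set. So $\mu\pm t\alpha\in\Lambda$ for small $t$. Since the edge is a face, $\alpha=\tau(\lambda^2-\lambda^1)$ for some $\tau\in\mathbb R$. Condition S now reads

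$$
\tau\lambda_k^2>0\quad(k\in Z^1\setminus Z^2),\qquad\tau\lambda_k^1>0\quad(k\in Z^2\setminus Z^1).
$$

The set $Z^1\setminus Z^2$ is nonempty because $\lambda^1$ is basic. Hence $\operatorname{sgn}\tau=\gamma$, and $\omega_k=\gamma$ on $Z^2$.

By (F2), $\omega_k=\gamma$ on all of $\hat Z$. Thus $\gamma$ is the only sign occurring in the definition of $\Lambda=\hat\Lambda$, and $\Lambda\subset\hat\Lambda_\gamma$. Suppose that some point of $\hat\Lambda_\gamma$ lies outside $\Lambda$. On the segment from $\lambda^0$ to this point, the last element $\lambda$ of $\Lambda$ has $\lambda_k=0$ for some $k\in K_2\setminus\hat Z$. This contradicts Lemma 3.1(c).

(ii) ⇒ (i). The set $\Lambda=\hat\Lambda_\gamma$ is convex, so it equals some $\Lambda_\omega$. We have $\omega_k=\gamma$ on $\hat Z$: on $Z(\lambda^0)$ by the choice of $\gamma$, and elsewhere because $\gamma\lambda^0_k>0$. Condition $C^*$ therefore gives $\gamma H(\kappa)|_{T(\kappa)}\succ0$ for all $\kappa\in\Lambda^0$. Since $H$ is affine, and $J(\kappa)\subset J(\lambda)$ implies $T(\lambda)\subset T(\kappa)$, Lemma 3.1(c) yields

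$$
\gamma H(\lambda)|_{T(\lambda)}\succ0\quad\text{for all }\lambda\in\Lambda. \tag{6.3}
$$

By Theorem 4.1 it suffices to prove (U). Suppose that it fails, and take the sequences in (6.1). Let $\nu$ be large.

- If $k\in K\setminus\hat Z$, then $k\in J(\lambda^1)\cap J(\lambda^2)$, so $c_k^\nu$ vanishes at both points.
- If $k\in\hat Z$, then $\gamma(\lambda^i_k+\lambda^i_{k'})>0$, and the same holds for $\lambda^{i,\nu}$. Since $\lambda_k^{i,\nu}\lambda_{k'}^{i,\nu}\ge0$, we get $\gamma\lambda_k^{i,\nu}\ge0$.

The function $f^\nu-\sum\lambda_k^{i,\nu}c_k^\nu$ has zero gradient at $x^{i,\nu}$. Expand it there to second order, evaluate at the other point, and add the expansions for $i=1,2$. The values of $f^\nu$ cancel, and we obtain

$$
\sum\Big[\gamma\lambda_k^{1,\nu}c_k^\nu(x^{2,\nu})+\gamma\lambda_k^{2,\nu}c_k^\nu(x^{1,\nu})\Big]=-\frac\gamma2\,(h^\nu)^T\big(H(\lambda^1)+H(\lambda^2)\big)h^\nu+o(\|h^\nu\|^2).
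$$

The remainder has this order because the Hessians of the data of $P^\nu$ converge, uniformly on $B(\bar x,1/\nu)$, to those of $\bar P$ at $\bar x$.

Every product on the left is nonnegative, so each is $O(\|h^\nu\|^2)$. By (6.1) and (6.2), $a_kv=0$ whenever $\lambda^1_k\ne0$ or $\lambda^2_k\ne0$. By (3.1), $a_kv=0$ on $K_1$ as well. Hence $v\in T(\lambda^1)\cap T(\lambda^2)$. Dividing the identity by $\|h^\nu\|^2$ gives $\gamma\,v^T\big(H(\lambda^1)+H(\lambda^2)\big)v\le0$, which contradicts (6.3). □

**Theorem 6.3** *Assume A1–A3, and let $|J(\lambda)|=n$ for all $\lambda\in\Lambda^0$. Then the following are equivalent:*

(i) *$\bar x$ is strongly stable.*

(ii) *$\Lambda=\Lambda_\omega$ for some sign pattern $\omega$, and any two distinct basic Lagrange vectors fulfill Condition S.*

*Proof* (i) ⇒ (ii). This follows from Theorem 4.1 and Lemma 5.1.

(ii) ⇒ (i). Suppose that (U) fails, and take $\lambda^1,\lambda^2,v$ from (6.1). Choose $\kappa^i\in\Lambda^0$ with $J(\kappa^i)\subset J(\lambda^i)$. Then $v$ satisfies (3.1) for $\kappa^1,\kappa^2$. These two vectors fulfill Condition S, with $\alpha=0$ if they coincide. By Lemmas 3.2 and 3.1(b), $v\in T(\kappa^1)=\{0\}$, a contradiction. So (U) holds, and Theorem 4.1 applies. □

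## 7 Final remarks

Under A1–A3, the proof gives slightly more than the three theorems. Strong stability is equivalent to the uniqueness property (U). It implies $\Lambda=\operatorname{conv}\Lambda^0$, which is [5, Corollary 6.3]. It also implies Condition S for all pairs of Lagrange vectors, basic or not. Moreover, the requirement $\Lambda=\Lambda_\omega$ can be deleted from Theorem 6.3(ii), since the proof of (ii) ⇒ (i) does not use it.

As in Theorems 6.1–6.3 of [5], A1 and A2 are hypotheses throughout. We have not reproved the separate fact, contained in [5, Corollary 6.2], that they are necessary for strong stability when at most $n$ constraints are active.
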